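\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rloc}{\mathcal{R}^{\mathrm{loc}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Maximally Resilient Routing on Convex Trees\\ and the Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the cascading failure model of Savla, Como and Dahleh, each node divides its inflow among its surviving outgoing links while an adversary removes capacity. We ask which division rule is the most resilient. On any number of parallel links, it is the random arrival rule for bankruptcy problems. The spare capacities form a Shapley value, and the optimal margin of resilience is a Hart--Mas-Colell potential, which is \#P-hard to compute. On trees, we use a nonlinear version of this potential. If the resilience that it assigns to every branch is convex in the inflow, then the associated routing is monotone and is optimal among all deterministic local policies, for any depth and any out-degrees. Convexity holds exactly when each link capacity avoids an interval determined by the links downstream. Convex trees form the largest class of trees, closed under three elementary operations, on which the backward propagation bound is tight at every inflow. A nonconvex tree with five links gives a negative answer to a question about link monotonicity left open with the model. Finally, the random arrival rule remains optimal on every acyclic network whose intermediate nodes have at least $3.17$ times as much outgoing as incoming capacity.
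\end{abstract}

\section{Introduction}
\label{sec:intro}

When a link of an infrastructure network fails, its flow has to go elsewhere, and the way it is shared out decides which link is exposed next. A good sharing rule must therefore prepare for a whole sequence of failures whose order it does not know.

Overload cascades are often studied with the redistribution rule fixed in advance, as in \cite{ML}. The control literature treats the rule as a design variable; see \cite{PartI,PartII} and the survey \cite{Como}. Savla, Como and Dahleh \cite{SCD} introduced a discrete-time model in which a node observes only its inflow and which of its outgoing links are alive. They bounded the margin of resilience from above by a max--min recursion, the Backward Propagation Algorithm (BPA). Their tightness results concern symmetric trees, and trees of out-degree at most three on which the routing extracted from the BPA is monotone in the inflow. They verified this monotonicity for three small trees and for certain concatenations of them. A second property, link monotonicity, is imposed on the routing as a constraint, and \cite[Remark 7]{SCD} leaves open whether the constraint is redundant. Later work on a related model showed that adding capacity can harm a fixed policy \cite{YRD}. We are not aware of further exact solutions of the design problem in \cite{SCD}.

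This paper starts from an observation about the optimal policy for two parallel links, given in \cite[(15)]{SCD}. If the capacities are read as claims and the inflow as an estate, that formula is the contested garment rule of the Talmud \cite{AM}. Several division rules agree with this one for two claimants and differ for three. We ask which of them, if any, is selected by resilience, and whether its structure explains when resilient routing is monotone.

We make four contributions. First, on parallel links the selected rule is O'Neill's random arrival rule \cite{ONeill}, and the margin has a closed form (Theorem~\ref{thm:parallel}). Second, we solve the design problem on \emph{convex} trees of any depth and out-degree (Theorem~\ref{thm:convex}). These include all trees in which each link has at least the total capacity of the links that it feeds. The same theorem solves every tree at sufficiently small inflow. Third, convexity is sharp: from any nonconvex tree, one obtains a tree on which the BPA bound is not tight by taking a branch and adding three links (Theorem~\ref{thm:converse}). We also show that the link monotonicity constraint is not redundant in general (Example~\ref{ex:counter}). Fourth, we find the exact margin on arbitrary acyclic topologies when the outgoing capacity of each intermediate node is at least $3.17$ times its incoming capacity (Theorem~\ref{thm:dag}).

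Several ingredients come from cooperative game theory. The potential of the Shapley value is due to Hart and Mas-Colell \cite{HM}, and it is applied to claims problems in \cite{AS}. Our equalizing split is an instance of the egalitarian solution of Kalai and Samet \cite{KS}, whose potential also appears in \cite{HM}. For parallel links, the monotonicity we need amounts to known properties of the Shapley value of convex games \cite{Sprumont} and of the random arrival rule \cite{Thomson}. Aziz \cite{Aziz} proved that this rule is \#P-hard to compute. Our main technical step, Lemma~\ref{lem:super}, extends the monotonicity to the nonlinear games that arise inside a tree.

Section~\ref{sec:model} recalls the model and the BPA. Section~\ref{sec:results} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusions} concludes. The appendix establishes the basic properties of the potential.

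We use the following notation. A link $e$ has tail $\sigma_e$ and head $\tau_e$. The sets of links leaving and entering a node $v$ are $\E_v^+$ and $\E_v^-$. For a set of links $\J$ and a vector $a$, we put $a(\J):=\sum_{e\in\J}a_e$ and $\J-e:=\J\setminus\{e\}$. The elements of $\Sigma(\J,\mu):=\{x\in\R_+^{\J}:x(\J)=\mu\}$ are called \emph{splits}. We write $[a]^+:=\max\{a,0\}$, and $\mathrm e$ is Euler's number.

\section{Network Flow Dynamics and Problem Formulation}
\label{sec:model}

The model is that of \cite{SCD}. A network $\mc N=(\mc V,\E,C)$ is a finite acyclic directed multigraph with capacities $C_e>0$. The origin $0$ is the only node without incoming links, the destination $n$ is the only node without outgoing links, and the other nodes are \emph{intermediate}. The origin receives a constant inflow $\lambda>0$, always assumed smaller than the min-cut capacity. A link with head $n$ is \emph{terminal}. The network is a \emph{tree} if each intermediate node has exactly one incoming link. In a tree, the \emph{branch} $\mc B_e$ consists of $e$ and all links downstream of it.

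A disturbance is a sequence $\delta(1),\delta(2),\ldots$ in $\R_+^{\E}$ with $\Delta_e:=\sum_t\delta_e(t)\le C_e$. Its magnitude is $\Delta(\E)$, and it leaves residual capacities $C_e(t):=C_e-\sum_{k\le t}\delta_e(k)$. Let $\mc V(t)$ and $\E(t)$ be the sets of active nodes and links at time $t$, and let $\E_v^\pm(t):=\E_v^\pm\cap\E(t)$. The node inflows are $\lambda_0(t):=\lambda$ and $\lambda_v(t):=\sum_{e\in\E_v^-(t)}f_e(t)$ for $v\ne0$. Everything is active at time $0$, and
\begin{align}
\E(t+1)&=\{e\in\E(t):\ f_e(t)<C_e(t),\ \tau_e\in\mc V(t)\},\label{eq:links}\\
\mc V(t+1)&=\{n\}\cup\{v\in\mc V(t):\ \E_v^+(t)\neq\emptyset\},\label{eq:nodes}\\
f_e(t+1)&=G_e^v\big(\E_v^+(t),\lambda_v(t)\big),\qquad e\in\E_v^+(t).\label{eq:flows}
\end{align}
Here the \emph{routing policy} $\mc G$ specifies a split $G^v(\J,\mu)\in\Sigma(\J,\mu)$ for each $v\ne n$, each nonempty $\J\subseteq\E_v^+$ and each $\mu\ge0$. The initial flow is determined by $f_e(0)=G^v_e(\E_v^+,\lambda_v(0))$ and must satisfy $f_e(0)<C_e$ for all $e$. A link or node \emph{fails} when it becomes inactive. We write $t_e\in\{1,2,\ldots,\infty\}$ for the last time at which $e$ is active.

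\begin{definition}
A routing policy is \emph{link monotone} if $G_e^v(\J,\mu)\le G_e^v(\K,\mu)$ whenever $e\in\K\subseteq\J$. It is \emph{flow monotone} if each $G^v_e(\J,\mu)$ is nondecreasing in $\mu$.
\end{definition}

We also consider the larger class of \emph{local policies}. Under such a policy, the split in \eqref{eq:flows} may be any deterministic function of the history $(\E_v^+(k),\lambda_v(k))_{k\le t}$, and no monotonicity is required.

\subsection{Problem Formulation}

The \emph{margin of resilience} $\mc R(\mc N,\lambda,\mc G)$ is the infimum of the magnitudes of disturbances under which the origin fails. For routing policies, this agrees with the definition in \cite{SCD}, by Proposition 2 there. Let $\mc R^*(\mc N,\lambda)$ be its supremum over link monotone routing policies, as in \cite{SCD}. Let $\Rloc(\mc N,\lambda)\ge\mc R^*(\mc N,\lambda)$ be its supremum over local policies.

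The BPA works from the destination toward the origin. It sets $S_e(\mu):=[C_e-\mu]^+$ for terminal links, and $S_e(\mu):=\min\{[C_e-\mu]^+,S(\E^+_{\tau_e},\mathbf 0,\mu)\}$ for the others. For $\J\subseteq\E_v^+$ it sets
\begin{equation}
\label{eq:BPA}
S(\J,r,\mu):=\max_{\substack{x\in\Sigma(\J,\mu)\\ r_e\le x_e\le C_e\ \forall e\in\J}}\ \min_{e\in\J}\big(S_e(x_e)+S(\J-e,x,\mu)\big),
\end{equation}
with value $0$ if $\J$ or the feasible set is empty. Its output is $S^*(\mc N,\lambda):=S(\E_0^+,\mathbf 0,\lambda)$. Let $g(\J,r,\mu)$ be the set of maximizers in \eqref{eq:BPA}. \emph{BPA routing} picks $r^*=G^v(\E_v^+,\mu)\in g(\E_v^+,\mathbf 0,\mu)$, and then $G^v(\J,\mu)\in g(\J,r^*,\mu)$. By \emph{unconstrained} BPA routing we mean a choice $G^v(\J,\mu)\in g(\J,\mathbf 0,\mu)$ for all $\J$.

Our aim is to identify the division rule behind \eqref{eq:BPA}, and to find when it is monotone and maximally resilient.

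\section{Main Results}
\label{sec:results}

\subsection{The potential and a simple upper bound}

A \emph{profile of width} $\Gamma>0$ is a continuous function $s:\R_+\to\R_+$, with finitely many affine pieces, that is strictly decreasing on $[0,\Gamma]$ and zero on $[\Gamma,\infty)$. We think of $s(\mu)$ as the cost of making a link fail when it carries flow $\mu$. Given profiles $s_e$ of widths $\Gamma_e$ on the links leaving a node, define the \emph{potential} by $P(\emptyset,\mu):=0$ and
\begin{equation}
\label{eq:P}
P(\J,\mu):=\max_{x\in\Sigma(\J,\mu)}\ \min_{e\in\J}\big(s_e(x_e)+P(\J-e,\mu)\big).
\end{equation}
This is \eqref{eq:BPA} without its side constraints. Put $\partial_eP(\J,\mu):=P(\J,\mu)-P(\J-e,\mu)$, which is zero if $e\notin\J$.

\begin{proposition}
\label{prop:equal}
Let $\J\neq\emptyset$. If $\mu<\Gamma(\J)$, then \eqref{eq:P} has a unique maximizer $x^*(\J,\mu)$, and $x_e^*(\J,\mu)<\Gamma_e$ for all $e\in\J$. If $\mu\ge\Gamma(\J)$, put $x_e^*(\J,\mu):=\mu\Gamma_e/\Gamma(\J)$. In both cases,
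\begin{equation}
\label{eq:equal}
s_e\big(x_e^*(\J,\mu)\big)=\partial_eP(\J,\mu)\qquad\forall e\in\J,
\end{equation}
and
\begin{equation}
\label{eq:minmax}
P(\J,\mu)=\min_{x\in\Sigma(\J,\mu)}\ \max_{e\in\J}\big(s_e(x_e)+P(\J-e,\mu)\big).
\end{equation}
Moreover, $P(\J,\cdot)$ is a profile of width $\Gamma(\J)$, and $P(\J,0)=\sum_{e\in\J}s_e(0)$.
\end{proposition}

By \eqref{eq:P} and \eqref{eq:minmax}, if a split makes all the terms $s_e(x_e)+P(\J-e,\mu)$ equal, their common value is $P(\J,\mu)$.

On a tree, we define profiles from the destination toward the origin by
\begin{equation}
\label{eq:profiles}
s_e(\mu):=\min\{[C_e-\mu]^+,P_{\tau_e}(\mu)\},\qquad P_v(\mu):=P(\E_v^+,\mu),\qquad P_n:\equiv+\infty.
\end{equation}
The widths are $\Gamma_e=\min\{C_e,\Gamma_{\tau_e}\}$ and $\Gamma_v=\Gamma(\E_v^+)$, with $\Gamma_n=\infty$. Thus $\Gamma_v$ is the min-cut capacity between $v$ and $n$. By induction, $s_e(0)=\Gamma_e$ and $P_v(0)=\Gamma_v$. We call the policy $G^v=x^*$ \emph{equalizing routing}.

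\begin{proposition}
\label{prop:upper}
On every tree, $\Rloc(\mc N,\lambda)\le P_0(\lambda)$.
\end{proposition}

\subsection{Parallel links}

Define
\begin{equation}
\label{eq:Phi}
\Phi(\J,\mu):=\sum_{\emptyset\ne\K\subseteq\J}\frac{(|\K|-1)!\,(|\J|-|\K|)!}{|\J|!}\,[C(\K)-\mu]^+ .
\end{equation}
\emph{Shapley routing} is the following policy. If $\mu\ge C(\J)$, it splits $\mu$ in proportion to the capacities. If $\mu<C(\J)$, it sets
\begin{equation}
\label{eq:RA}
G_e^v(\J,\mu):=\mathbb E\,\min\big\{C_e,\,[\mu-C(\mc A_e)]^+\big\},
\end{equation}
where $\mc A_e$ is the set of links preceding $e$ in a uniformly random order of $\J$. This is the random arrival rule: fill the links one after another, and average over all orders.

\begin{theorem}
\label{thm:parallel}
Let $\mc N$ consist of any number of parallel links from $0$ to $n$.
\begin{enumerate}
\item $\mc R^*(\mc N,\lambda)=\Rloc(\mc N,\lambda)=\Phi(\E,\lambda)$, and Shapley routing attains this value.
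\item Every routing policy that attains it agrees with \eqref{eq:RA} at $\mu=\lambda$, for all $\J$ with $C(\J)>\lambda$.
\item Computing $\mc R^*(\mc N,\lambda)$ exactly, from integer data written in binary, is \#P-hard.
\end{enumerate}
\end{theorem}

For two links, \eqref{eq:Phi} reads $\frac12\big([C_1-\lambda]^++[C_2-\lambda]^++[C_1+C_2-\lambda]^+\big)$, which is \cite[(14)]{SCD}.

\subsection{Convex trees}

\begin{definition}
A tree is \emph{convex} if all its profiles $s_e$ in \eqref{eq:profiles} are convex on $\R_+$.
\end{definition}

Convexity can be tested one link at a time, moving upstream.

\begin{proposition}
\label{prop:window}
In a tree, suppose that the links leaving $v$ have convex profiles. Then $P_v$ is convex. If $e$ is the link entering $v$, then $s_e$ is convex if and only if
\[
C_e\notin(\theta_v,\Gamma_v),\qquad\text{where }\ \theta_v:=\min_{\mu\ge0}\big(P_v(\mu)+\mu\big).
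\]
Moreover, $s_e=P_v$ if $C_e\ge\Gamma_v$, and $s_e(\mu)=[C_e-\mu]^+$ if $C_e\le\theta_v$.
\end{proposition}

Our central result needs convexity only up to the actual inflow.

\begin{theorem}
\label{thm:convex}
Let $\mc N$ be a tree whose profiles $s_e$ are all convex on $[0,\lambda]$.
\begin{enumerate}
\item Equalizing routing is link monotone and flow monotone for inflows in $[0,\lambda]$.
\item Its margin of resilience is
\[
P_0(\lambda)=S^*(\mc N,\lambda)=\mc R^*(\mc N,\lambda)=\Rloc(\mc N,\lambda).
\]
\item If $\mu\le\lambda$ and $\mu<\Gamma(\J)$, then BPA routing and unconstrained BPA routing both choose $x^*(\J,\mu)$.
\end{enumerate}
\end{theorem}

On a convex tree, a single policy is therefore optimal at every inflow, and neither memory nor non-monotone behavior improves on it. Call a tree \emph{fat} if $C_e\ge C(\E_{\tau_e}^+)$ for each non-terminal link $e$.

\begin{corollary}
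\label{cor:classes}
\begin{enumerate}
\item Fat trees are convex. On the fat trees of a fixed topology, $\mc R^*$ depends only on $\lambda$ and the terminal capacities, and is jointly convex in them.
\item A tree with $C_e\le(1-1/\mathrm e)\,C(\E^+_{\tau_e})$ for each non-terminal link $e$ is convex. On such a tree Shapley routing is optimal, and $\mc R^*=\Phi(\E_0^+,\lambda)$.
\item Every tree satisfies the hypothesis of Theorem~\ref{thm:convex} for all sufficiently small $\lambda$.
\end{enumerate}
\end{corollary}

\begin{remark}
A convex function on a simplex attains its maximum at a vertex. So, if the non-terminal links are wide enough to keep the tree fat, one optimal way to spend a budget of extra terminal capacity is to put all of it on a single link.
\end{remark}

\subsection{Sharpness of convexity}

By Theorem~\ref{thm:convex}(iii), the constraint $r^*$ is redundant on convex trees whenever $\mu<\Gamma(\J)$. In general it is not, which answers the question in \cite[Remark 7]{SCD}.

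\begin{example}
\label{ex:counter}
Let $\lambda=10$. The origin has two terminal links $b_1,b_2$ of capacity $5$, and a link $e$ of capacity $20$. The head $v$ of $e$ has two terminal links, of capacities $10$ and $14$. This branch is the one plotted in \cite[Fig.~3(c)]{SCD}. It is not convex, since $(\theta_v,\Gamma_v)=(19,24)$. We have $S_e(\mu)=\min\{20-\mu,\,24-3\mu/2\}$ on $[0,10]$. The sets $\{b_i\}$ and $\{b_1,b_2\}$ have BPA value $0$ at inflow $10$.

For $\J=\{b_i,e\}$, the objective in \eqref{eq:BPA} is $\min\{14-x_{b_i},\,S_e(10-x_{b_i})\}$. With $r=\mathbf 0$, its unique maximizer has $x_{b_i}=2$.

For $\J=\{b_1,b_2,e\}$, the objective is at most $S_e(x_e)\le10+x_{b_1}+x_{b_2}$. Consider $x=(\frac94,\frac94,\frac{11}2)$. The term for $e$ equals $\frac{29}2$. The term for each $b_i$ is at least $\frac{11}4+\frac{47}4=\frac{29}2$, as one sees by continuing with the split $(\frac94,\frac{31}4)$. Hence every maximizer has $x_{b_1}+x_{b_2}\ge\frac92$, say with $x_{b_1}\ge\frac94$.

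Under unconstrained BPA routing, the failure of $b_2$ thus lowers the flow on $b_1$ from at least $\frac94$ to $2$. Link monotonicity fails, however ties are broken.
\end{example}

Call a tree \emph{tight} if $\mc R^*=S^*$ for all $\lambda\in(0,\Gamma_0)$. Consider three operations on trees:
\begin{itemize}
\item \emph{restriction}: keep only a branch $\mc B_e$, with origin $\sigma_e$;
\item \emph{bypass}: add a link of any capacity from the origin to the destination;
\item \emph{feeding}: add a new origin, joined to the old one by a link of capacity at least $\Gamma_0$.
\end{itemize}

\begin{theorem}
\label{thm:converse}
A tree is convex if and only if every tree obtained from it by finitely many of these operations is tight. The convex trees are the largest class of tight trees that is closed under the three operations.
\end{theorem}

An individual nonconvex tree can still be tight. The branch $\mc B_e$ of Example~\ref{ex:counter} is one such tree \cite[Section III-B]{SCD}.

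\subsection{Networks that are not trees}

When branches merge, one failing node takes down all its incoming links. In addition, an overloaded link passes its excess flow downstream for one time step before it fails. Both effects can be absorbed by a capacity ratio that does not depend on the size or depth of the network.

\begin{theorem}
\label{thm:dag}
Let $\mc N$ be an acyclic network in which every intermediate node satisfies
\[
C(\E_v^+)\ge\kappa\,C(\E_v^-),\qquad\kappa:=\frac{2\mathrm e}{\mathrm e-1}<3.17 .
\]
Then Shapley routing has margin of resilience $\Phi(\E_0^+,\lambda)=\mc R^*(\mc N,\lambda)=\Rloc(\mc N,\lambda)$.
\end{theorem}

\section{Proofs of the Main Results}
\label{sec:proofs}

Proposition~\ref{prop:equal} is proved in the appendix. We record two consequences. First, $0\le\partial_eP(\J,\mu)\le s_e(0)$, so $P$ is nondecreasing in $\J$. Second, let $y_e:[0,s_e(0)]\to[0,\Gamma_e]$ be the inverse of $s_e$ on $[0,\Gamma_e]$, and put $z_e:=\Gamma_e-y_e$. Then $z_e$ is strictly increasing, $z_e(0)=0$, and
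\begin{equation}
\label{eq:balance}
\sum_{e}z_e\big(\partial_eP(\J,\mu)\big)=[\Gamma(\J)-\mu]^+ .
\end{equation}
For $\mu<\Gamma(\J)$ this follows from \eqref{eq:equal}, and otherwise both sides vanish. Links outside $\J$ contribute zero to the sum.

\subsection{Proof of Proposition~\ref{prop:upper}}

Call a disturbance \emph{finite} if it vanishes at all large times. A link or node \emph{survives} if it is active at all times.

\begin{lemma}
\label{lem:attack}
Consider a tree, a local policy, and a finite disturbance under which a node $v\ne n$ survives. Let $\J$ be the set of surviving links in $\E_v^+$. Fix a time $T$ and $\eta>0$.
\begin{enumerate}
\item If $e\in\J$ and $\limsup_tf_e(t)\ge\xi\ge0$, then $e$ can be made to fail by adding a finite disturbance on $\mc B_e$, after time $T$, of magnitude at most $s_e(\xi)+\eta$.
\item If $\limsup_t\lambda_v(t)\ge\mu\ge0$, then $v$ can be made to fail by adding a finite disturbance downstream of $v$, after time $T$, of magnitude at most $P(\J,\mu)+\eta$.
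\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $v$, from the destination toward the origin. Increase $T$ so that the given disturbance vanishes and $\E_v^+(t)=\J$ for all $t\ge T$.

(i) If $s_e(\xi)=[C_e-\xi]^+$, pick $t>T$ with $f_e(t)>\xi-\eta$, and lower the residual capacity of $e$ to $f_e(t)$ at time $t$. Otherwise $s_e(\xi)=P_{\tau_e}(\xi)$. The node $\tau_e$ survives because $e$ does, and its inflow is $f_e(t)$. Apply (ii) at $\tau_e$, and use that $P$ is nondecreasing in the set. Once $\tau_e$ fails, so does $e$.

(ii) We use a further induction on $|\J|$. Since $v$ survives, $\J\neq\emptyset$. For $t\ge T$ we have $\sum_{e\in\J}f_e(t+1)=\lambda_v(t)$. Hence some $e\in\J$ satisfies $\limsup_tf_e(t)\ge x_e^*(\J,\mu)$. By (i) and \eqref{eq:equal}, this link can be made to fail at cost at most $\partial_eP(\J,\mu)+\eta/2$. If $v$ now fails, we are done.

Suppose that $v$ still survives. In a tree, the links downstream of $v$ influence the other links only through the status of $v$. So the sequence $\lambda_v(t)$ has not changed. The new surviving set is contained in $\J-e$. By induction, a further $P(\J-e,\mu)+\eta/2$ suffices.
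\end{proof}

If the origin fails under the zero disturbance, the margin is $0$. Otherwise, Proposition~\ref{prop:upper} follows from part (ii) with $v=0$ and $\mu=\lambda$.

\subsection{Proof of Theorem~\ref{thm:convex}}

The key step is that convex profiles make the potential supermodular in $(\J,-\mu)$.

\begin{lemma}
\label{lem:super}
Suppose that the profiles of the links leaving $v$ are convex on $\R_+$. For all $A,B\subseteq\E_v^+$ and $0\le\mu\le\nu$,
\begin{equation}
\label{eq:super}
P(A,\nu)+P(B,\mu)\le P(A\cup B,\mu)+P(A\cap B,\nu).
\end{equation}
Consequently,
\begin{equation}
\label{eq:mono}
x_e^*(\J,\mu)\le x_e^*(\K,\nu)\qquad\text{whenever } e\in\K\subseteq\J\text{ and }\mu\le\nu .
\end{equation}
If the profiles are convex only on $[0,\lambda]$, then \eqref{eq:mono} holds for $\nu\le\lambda$.
\end{lemma}

\begin{proof}
Fix $\mu\le\nu$, and let $D(A,B)$ be the left side of \eqref{eq:super} minus the right side. Suppose that $\max D>0$. Among the maximizers, choose one with $|A|+|B|$ minimal. Then $A\cup B\neq\emptyset$. For $e\in A\cup B$, put
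\[
a=\partial_eP(A,\nu),\quad b=\partial_eP(B,\mu),\quad u=\partial_eP(A\cup B,\mu),\quad l=\partial_eP(A\cap B,\nu).
\]
These numbers lie in $[0,s_e(0)]$. By the choice of $(A,B)$,
\[
a+b-u-l=D(A,B)-D(A-e,B-e)>0 .
\]
If $e\in A\cap B$, we also have $a-l=D(A,B)-D(A-e,B)>0$ and $b-l=D(A,B)-D(A,B-e)>0$. If $e\notin A\cap B$, then $l=0$. In either case $l\le\min\{a,b\}$.

We claim that
\begin{equation}
\label{eq:z}
z_e(a)+z_e(b)>z_e(u)+z_e(l).
\end{equation}
Suppose first that $u\le\max\{a,b\}$. This inequality and $l\le\min\{a,b\}$ cannot both be equalities, so \eqref{eq:z} follows because $z_e$ is strictly increasing. Suppose next that $u>\max\{a,b\}$. Then $l':=a+b-u$ satisfies $l<l'<\min\{a,b\}$. The inverse of a decreasing convex function is convex, so $z_e$ is concave. Hence $z_e(a)+z_e(b)\ge z_e(u)+z_e(l')>z_e(u)+z_e(l)$.

Summing \eqref{eq:z} over $e\in A\cup B$ and using \eqref{eq:balance} gives
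\[
[\Gamma(A)-\nu]^++[\Gamma(B)-\mu]^+>[\Gamma(A\cup B)-\mu]^++[\Gamma(A\cap B)-\nu]^+ .
\]
The two arguments on the left lie between the two on the right and have the same sum. This contradicts the convexity of $[\,\cdot\,]^+$, and proves \eqref{eq:super}.

Taking $A=\K$ and $B=\J-e$ gives $\partial_eP(\K,\nu)\le\partial_eP(\J,\mu)$. By Proposition~\ref{prop:equal},
\[
x_e^*(\J,\mu)=y_e\big(\partial_eP(\J,\mu)\big)\cdot\max\{1,\mu/\Gamma(\J)\}.
\]
Neither factor decreases when $(\J,\mu)$ is replaced by $(\K,\nu)$. This proves \eqref{eq:mono}.

For the last claim, a profile of width at most $\lambda$ is already convex on $\R_+$. Replace each other profile, on $[\lambda,\infty)$, by the positive part of the affine function that it equals just to the left of $\lambda$. The result is a convex profile, still of width greater than $\lambda$. For inflows up to $\lambda$, this changes neither the problems \eqref{eq:P} nor the splits $x^*$.
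\end{proof}

Lemma~\ref{lem:super} gives part (i). The next lemma turns monotonicity into a lower bound on the cost of any sequence of failures. It does not need the network to be a tree.

\begin{lemma}
\label{lem:telescope}
Let a node $v$ use the splits $x^*$ of some profiles $s_e$ that are convex on $[0,\mu]$. Let $T\ge1$, and suppose that $\lambda_v(t)\le\mu$ for all $t<T$. Put $\mc F:=\{e\in\E_v^+:t_e\le T\}$, and $m_e:=\max_{t\le t_e}f_e(t)$ for $e\in\mc F$. Then
\[
\sum_{e\in\mc F}s_e(m_e)\ge P(\E_v^+,\mu)-P(\E_v^+\setminus\mc F,\mu).
\]
\end{lemma}

\begin{proof}
List $\mc F$ as $e_1,\ldots,e_k$ in nondecreasing order of $t_e$, and put $\J_i:=\E_v^+\setminus\{e_1,\ldots,e_{i-1}\}$. Let $t\le t_{e_i}$ and $t':=[t-1]^+$. Then $\E_v^+(t')\supseteq\J_i$, so \eqref{eq:mono} gives
\[
f_{e_i}(t)=x^*_{e_i}\big(\E_v^+(t'),\lambda_v(t')\big)\le x_{e_i}^*(\J_i,\mu).
\]
By \eqref{eq:equal}, $s_{e_i}(m_{e_i})\ge P(\J_i,\mu)-P(\J_{i+1},\mu)$. Sum over $i$.
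\end{proof}

Now let the tree use equalizing routing. Since $\lambda<\Gamma_0$, Proposition~\ref{prop:equal} gives $f_e(0)<\Gamma_e\le C_e$ for all $e$, by induction from the origin. In a tree no flow ever exceeds $\lambda$. We claim that, under any disturbance,
\begin{equation}
\label{eq:branch}
t_e<\infty\ \Longrightarrow\ \Delta(\mc B_e)\ge s_e(m_e).
\end{equation}
We use induction from the destination. If $f_e(t_e)\ge C_e(t_e)$, then $\Delta_e\ge[C_e-m_e]^+\ge s_e(m_e)$. Otherwise $v=\tau_e$ is inactive at time $t_e$, so $t_j<t_e$ for all $j\in\E_v^+$. Also $\lambda_v(t)=f_e(t)\le m_e$ for $t\le t_e$. The branches $\mc B_j$ are disjoint, so the induction hypothesis and Lemma~\ref{lem:telescope} give
\[
\Delta(\mc B_e)\ge\sum_{j\in\E_v^+}s_j(m_j)\ge P_v(m_e)\ge s_e(m_e).
\]
This proves \eqref{eq:branch}. If the origin fails, the same computation at $v=0$ gives $\Delta(\E)\ge P_0(\lambda)$.

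The splits for inflows above $\lambda$ are never used. Replacing them by proportional splits makes the policy link monotone at all inflows. Together with Proposition~\ref{prop:upper}, this gives $P_0(\lambda)\le\mc R^*\le\Rloc\le P_0(\lambda)$. The equality $S^*=P_0(\lambda)$ and part (iii) follow from part (i) and the next lemma.

\begin{lemma}
\label{lem:BPA}
On a tree, suppose that equalizing routing is link monotone for inflows in $[0,\lambda]$. Let $\mu\le\lambda$, and let $r_e\le x_e^*(\J,\mu)$ for all $e\in\J$. Then $S(\J,r,\mu)=P(\J,\mu)$. If also $\mu<\Gamma(\J)$, then $g(\J,r,\mu)=\{x^*(\J,\mu)\}$.
\end{lemma}

\begin{proof}
We use induction on the node, from the destination, and then on $|\J|$. So we may assume that $S_e=s_e$ on $[0,\lambda]$ for all $e\in\J$. Dropping constraints shows that $S(\K,r',\mu)\le P(\K,\mu)$ for all $\K\subseteq\J$ and all $r'$. Thus the objective in \eqref{eq:BPA} is at most the one in \eqref{eq:P}.

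If $\mu\ge\Gamma(\J)$, both values are $0$. Otherwise $x=x^*(\J,\mu)$ is feasible in \eqref{eq:BPA}. Link monotonicity and induction give $S(\J-e,x,\mu)=P(\J-e,\mu)$. So the two objectives agree at $x$, which is the unique maximizer of the larger one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:parallel}}

We use the following result of \cite{HM}. Let $w$ be a set function with $w(\emptyset)=0$. There is a unique set function $Q$ with $Q(\emptyset)=0$ and $\sum_{e\in\J}(Q(\J)-Q(\J-e))=w(\J)$ for all $\J$. It is given by \eqref{eq:Phi} with $w(\K)$ in place of $[C(\K)-\mu]^+$. Its increment $Q(\J)-Q(\J-e)$ is the Shapley value $\mathbb E[w(\mc A_e\cup\{e\})-w(\mc A_e)]$.

For the profiles $s_e(\mu)=[C_e-\mu]^+$ we have $z_e(u)=u$. So \eqref{eq:balance} is the above equation with $w(\J)=[C(\J)-\mu]^+$, and $P=\Phi$. For $\mu<C(\J)$, \eqref{eq:equal} gives
\[
x_e^*(\J,\mu)=C_e-\mathbb E\big([C(\mc A_e)+C_e-\mu]^+-[C(\mc A_e)-\mu]^+\big),
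\]
which equals \eqref{eq:RA}. Thus Shapley routing uses the splits $x^*$ of these convex profiles, and (i) follows from Theorem~\ref{thm:convex}.

For (ii), suppose that $G^0(\J,\lambda)\ne x^*(\J,\lambda)$ for some $\J$ with $C(\J)>\lambda$, and take such a $\J$ maximal under inclusion. On all larger sets the policy uses $x^*$, which overloads no link. So the links outside $\J$ can be removed one at a time, letting the flow settle after each removal. By \eqref{eq:equal}, the total cost is $\Phi(\E,\lambda)-\Phi(\J,\lambda)$. Some $e\in\J$ then receives more than $x_e^*(\J,\lambda)$, which is below $C_e$. It can therefore be removed at a cost strictly less than $\Phi(\J,\lambda)-\Phi(\J-e,\lambda)$. If the origin survives, Lemma~\ref{lem:attack} makes it fail at a further cost of at most $\Phi(\J-e,\lambda)+\eta$, for any $\eta>0$. Hence the margin is less than $\Phi(\E,\lambda)$.

For (iii), we reduce from the standard \#P-hard problem of counting the subsets of positive integers $a_1,\ldots,a_m$ with sum $b$, where $0<b<\sum_ia_i$. Put $M:=1+\sum_ia_i$ and $C_i:=M+a_i$. For $1\le k<m$, let $N_k$ count the solutions of size $k$, and put $\lambda:=kM+b$. These solutions are exactly the sets $\K$ with $C(\K)=\lambda$. By \eqref{eq:Phi},
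\[
\Phi(\E,\lambda+1)-2\Phi(\E,\lambda)+\Phi(\E,\lambda-1)=\frac{(k-1)!\,(m-k)!}{m!}\,N_k .
\]
So at most $3m$ evaluations of $\mc R^*$ determine the count.

\subsection{Proof of Proposition~\ref{prop:window} and Corollary~\ref{cor:classes}}

We show by induction on $|\J|$ that $P(\J,\cdot)$ is convex. The inner maximum in \eqref{eq:minmax} is jointly convex in $(x,\mu)$ on the convex set $\{x\ge\mathbf 0,\ x(\J)=\mu\}$. Minimizing over $x$ preserves convexity. The argument also applies jointly in $\mu$ and any further parameter in which the profiles are jointly convex.

Since $P_v$ is convex with $P_v(0)=\Gamma_v$ and $P_v(\Gamma_v)=0$, we have $P_v(\mu)\le[\Gamma_v-\mu]^+$. So $s_e=P_v$ if $C_e\ge\Gamma_v$. If $C_e\le\theta_v$, then $P_v(\mu)\ge C_e-\mu$ for all $\mu$, and $s_e(\mu)=[C_e-\mu]^+$. Finally, let $\theta_v<C_e<\Gamma_v$. Then $s_e(\mu)=C_e-\mu$ near $0$. If $s_e$ were convex, we would have $P_v(\mu)\ge s_e(\mu)\ge C_e-\mu$ for all $\mu$, contradicting $\theta_v<C_e$. This proves Proposition~\ref{prop:window}.

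In a fat tree, each non-terminal link has $C_e\ge\Gamma_{\tau_e}$. By induction, its profile $s_e=P_{\tau_e}$ is convex and depends only on terminal capacities. The terminal profiles $[C_e-\mu]^+$ are jointly convex in $(C,\mu)$. The parametric form of the argument above now gives Corollary~\ref{cor:classes}(i).

For part (ii), let $\J_p$ contain each link of $\J$ independently with probability $p$, and put $c:=C(\J)$. The coefficient in \eqref{eq:Phi} equals $\int_0^1p^{|\K|-1}(1-p)^{|\J|-|\K|}\,\mathrm dp$. For $0<\mu\le c$, Jensen's inequality gives
\[
\Phi(\J,\mu)=\int_0^1\mathbb E\big([C(\J_p)-\mu]^+\big)\frac{\mathrm dp}p\ge\int_0^1[pc-\mu]^+\frac{\mathrm dp}p=c-\mu-\mu\ln\frac c\mu .
\]
Since $\mu\ln(c/\mu)\le c/\mathrm e$, and the cases $\mu=0$ and $\mu>c$ are immediate,
\begin{equation}
\label{eq:theta}
\Phi(\J,\mu)\ge(1-1/\mathrm e)\,C(\J)-\mu\qquad\forall\mu\ge0 .
\end{equation}
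By induction from the destination, every profile then equals $[C_e-\mu]^+$. This gives (ii). Part (iii) holds because each of the finitely many profiles is affine near $0$.

\subsection{Proof of Theorem~\ref{thm:converse}}

The operations do not change the profiles of existing links. A bypass has a convex profile, and so does a link feeding a convex tree, by Proposition~\ref{prop:window}. Hence the convex trees are closed under the operations. They are tight by Theorem~\ref{thm:convex}.

Conversely, take a nonconvex tree. Choose a link $e$ whose profile $s=s_e$ is not convex, while all links strictly downstream of $e$ have convex profiles. Being piecewise affine, $s$ has a breakpoint $m\in(0,\Gamma_e)$ with left slope $-\alpha$ and right slope $-\beta$, where $0<\alpha<\beta$. For small $\eps>0$, put
\[
\eps':=\frac{1+\beta}{1+\alpha}\,\eps>\eps,\qquad\lambda:=m+\eps,\qquad p:=s(m)+\alpha\eps' .
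\]
Restrict to $\mc B_e$ and call its origin $v$. Add a bypass $b$, feed $v$ by a link $a$, and add a bypass $d$ at the new origin, with
\[
C_b:=(1+\beta)\eps,\qquad C_a:=2(\Gamma_e+C_b),\qquad C_d:=\eps+\alpha\eps' .
\]
Take $\eps$ so small that $C_b+C_d<m$, that $\lambda<\Gamma_e$, and that $s$ is affine on $[m-\eps',m]$ and on $[m,\lambda]$. Since $P_v\le\Gamma_v$ and $C_a=2\Gamma_v$, we have $s_a=P_v$.

We first compute $S^*$. The profiles of $b$ and $d$ vanish at $m$ and at $\lambda$. Each of the following splits makes the two terms in \eqref{eq:P} equal.
\begin{itemize}
\item At $v$ with inflow $\lambda$, the split $(x_b,x_e)=(\eps,m)$ gives $P_v(\lambda)=s(m)$.
\item At $v$ with inflow $m$, the split $(x_b,x_e)=(\eps',m-\eps')$ gives $P_v(m)=p$.
\item At the origin, the split $(x_d,x_a)=(\eps,m)$ gives $P_0(\lambda)=p$.
\end{itemize}
Equalizing routing is link monotone at these two nodes, because they have out-degree two. It is link monotone at the other nodes by Lemma~\ref{lem:super}. So Lemma~\ref{lem:BPA} gives $S^*=p$.

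Now fix any routing policy, and put $\xi:=f_e(0)$. Then $f_b(0)+f_d(0)=\lambda-\xi$. We describe two attacks, with $\eta>0$ arbitrary.

The first makes $e$ fail at cost at most $s(\xi)+\eta$, by Lemma~\ref{lem:attack}(i). The origin then fails too. Otherwise the flow would settle with all of $\lambda$ on $b$ and $d$, whereas $C_b+C_d<\lambda$.

The second removes $b$ and $d$ together at time $1$, at cost $C_b+C_d-\lambda+\xi$. If the origin survives, then $e$ survives and eventually carries $\lambda$. Lemma~\ref{lem:attack}(i) then removes $e$ at cost at most $s(\lambda)+\eta$. Since $C_b+C_d-\lambda+\xi+s(\lambda)=p+\xi-m+\eps$, the margin of the policy is at most
\[
\min\{s(\xi),\ p+\xi-m+\eps\}.
\]
Put $\gamma:=(\eps'-\eps)/2>0$. If $\xi\le m-\eps-\gamma$, the second term is at most $p-\gamma$. Otherwise the first is at most $s(m-\eps'+\gamma)=p-\alpha\gamma$. Hence $\mc R^*\le p-\gamma\min\{1,\alpha\}<S^*$, and the new tree is not tight.

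\subsection{Proof of Theorem~\ref{thm:dag}}

In this proof every link is given the profile $[C_e-\mu]^+$, so that $P=\Phi$. With these profiles and $v=0$, the proof of Lemma~\ref{lem:attack} disturbs only links in $\E_0^+$. It does not need the tree structure, since the inflow at the origin is constant. Hence $\Rloc\le\Phi(\E_0^+,\lambda)$.

Now use Shapley routing, which is link monotone by Lemma~\ref{lem:super}. Its initial flow satisfies $f_e(0)<C_e$, by Proposition~\ref{prop:equal} and induction in topological order. Consider a disturbance under which the origin fails. Let $T\ge1$ be the first time with $C(\E_0^+(T+1))\le\lambda$. For each link put
\[
m_e:=\max\{f_e(t):t\le\min\{t_e,T\}\},\qquad\psi_e:=C_e-m_e .
\]
The number $\psi_e$ may be negative. Let $\mc U$ be the set of intermediate nodes $v$ with $\E_v^+(T+1)=\emptyset$.

Say that $e$ is \emph{saturated} at time $t$ if it is active and $f_e(t)\ge C_e$. This forces $t=t_e$, and also $t\ge2$, because $f(1)=f(0)$. A link leaving $v$ is saturated at $t$ only if $\lambda_v(t-1)\ge C(\E_v^+(t-1))$. In that case all links in $\E_v^+(t)$ are saturated at $t$. Therefore, up to time $T$, only links with tail in $\mc U$ can be saturated, and
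\begin{equation}
\label{eq:positive}
\psi_e>0\qquad\text{whenever }\sigma_e\notin\mc U .
\end{equation}

We claim that
\begin{equation}
\label{eq:node}
\psi(\E_v^+)\ge\psi(\E_v^-)\qquad\forall v\in\mc U .
\end{equation}
Fix $v\in\mc U$, and put
\[
c:=C(\E_v^-),\qquad M:=\sum_{e\in\E_v^-}\min\{m_e,C_e\}\le c,\qquad\pi(t):=\sum_{e\in\E_v^-(t)}[f_e(t)-C_e]^+,\qquad\Pi:=\sum_{t\le T}\pi(t).
\]
Then $\lambda_v(t)\le M+\pi(t)$ for $t\le T$. Each link is saturated at most once, so $\psi(\E_v^-)=c-M-\Pi$. By \eqref{eq:theta} and the hypothesis, $\Phi(\E_v^+,\mu)\ge2c-\mu$ for all $\mu$.

If no link leaving $v$ is ever saturated, Lemma~\ref{lem:telescope} with $\mu=M+\Pi$ gives $\psi(\E_v^+)\ge2c-M-\Pi$, and \eqref{eq:node} holds.

Otherwise, the links of a nonempty set $\K=\E_v^+(t^*)$ are saturated at a time $t^*\in[2,T]$. The other outgoing links fail earlier, without being saturated. Put $\pi^*:=\pi(t^*-1)$. For $e\in\K$ we have $m_e=f_e(t^*)$, so
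\[
\psi(\K)\ge C(\K)-\lambda_v(t^*-1)\ge C(\K)-M-\pi^* .
\]
Before time $t^*-1$, the inflow at $v$ is at most $\mu:=M+\Pi-\pi^*$. Lemma~\ref{lem:telescope}, with $t^*-1$ in place of $T$, gives
\[
\psi(\E_v^+\setminus\K)\ge\Phi(\E_v^+,\mu)-\Phi(\K,\mu)\ge2c-\mu-C(\K).
\]
Adding the two bounds yields $\psi(\E_v^+)\ge2c-2M-\Pi\ge c-M-\Pi$. This proves \eqref{eq:node}.

Let $\mc I$ and $\mc O$ be the sets of links entering and leaving $\mc U$, and put $\mc F:=\E_0^+\setminus\E_0^+(T+1)$. Summing \eqref{eq:node} over $\mc U$ and using \eqref{eq:positive} gives $\psi(\mc O)\ge\psi(\mc I)\ge\psi(\mc F\cap\mc I)$. The sets $\mc O$ and $\mc F\setminus\mc I$ are disjoint. Each of their links has $t_e\le T$, and its head is still active at time $T$. So it fails by overload, and $\Delta_e\ge\psi_e$. Therefore
\[
\Delta(\E)\ge\psi(\mc O)+\psi(\mc F\setminus\mc I)\ge\psi(\mc F)\ge\Phi(\E_0^+,\lambda)-\Phi(\E_0^+(T+1),\lambda)=\Phi(\E_0^+,\lambda).
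\]
The third inequality is Lemma~\ref{lem:telescope} at the origin, together with \eqref{eq:positive}. The equality holds by the choice of $T$.

\section{Conclusions and Future Work}
\label{sec:conclusions}

On parallel links, resilience to cascades singles out the random arrival rule. On trees, equalization turns the max--min recursion into a min--max recursion, which preserves convexity. Convexity in turn yields both kinds of monotonicity considered in \cite{SCD}. This gives the exact margin on convex trees, and the BPA bound is not tight on any larger class of trees closed under restriction, bypass and feeding.

We have not determined the margin of nonconvex trees at general inflows. We do not know whether the potential of a convex tree of unbounded out-degree can be approximated to any given accuracy in polynomial time. The best constant in Theorem~\ref{thm:dag} is also open. On trees, Corollary~\ref{cor:classes}(ii) shows that half of $\kappa$ suffices.

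\begin{thebibliography}{99}

\bibitem{ML} A.~E. Motter and Y.-C. Lai, ``Cascade-based attacks on complex networks,'' \emph{Phys. Rev. E}, vol.~66, 065102, 2002.

\bibitem{PartI} G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Robust distributed routing in dynamical networks---Part I: Locally responsive policies and weak resilience,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~2, pp.~317--332, 2013.

\bibitem{PartII} G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Robust distributed routing in dynamical networks---Part II: Strong resilience, equilibrium selection and cascaded failures,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~2, pp.~333--348, 2013.

\bibitem{Como} G.~Como, ``On resilient control of dynamical flow networks,'' arXiv:1701.03614, 2017.

\bibitem{SCD} K.~Savla, G.~Como, and M.~A. Dahleh, ``Robust network routing under cascading failures,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~1, no.~1, pp.~53--66, 2014. Numbering refers to arXiv:1407.3518.

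\bibitem{YRD} A.~Y. Yaz{\i}c{\i}o\u{g}lu, M.~Roozbehani, and M.~A. Dahleh, ``Resilience of locally routed network flows: More capacity is not always better,'' arXiv:1608.04155, 2016.

\bibitem{AM} R.~J. Aumann and M.~Maschler, ``Game theoretic analysis of a bankruptcy problem from the Talmud,'' \emph{J. Econ. Theory}, vol.~36, no.~2, pp.~195--213, 1985.

\bibitem{ONeill} B.~O'Neill, ``A problem of rights arbitration from the Talmud,'' \emph{Math. Social Sci.}, vol.~2, no.~4, pp.~345--371, 1982.

\bibitem{HM} S.~Hart and A.~Mas-Colell, ``Potential, value, and consistency,'' \emph{Econometrica}, vol.~57, no.~3, pp.~589--614, 1989.

\bibitem{AS} M.~J. Albizuri and J.~C. Santos, ``A potential approach to claims problems,'' manuscript, University of the Basque Country, 2014.

\bibitem{KS} E.~Kalai and D.~Samet, ``Monotonic solutions to general cooperative games,'' \emph{Econometrica}, vol.~53, no.~2, pp.~307--328, 1985.

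\bibitem{Sprumont} Y.~Sprumont, ``Population monotonic allocation schemes for cooperative games with transferable utility,'' \emph{Games Econ. Behav.}, vol.~2, no.~4, pp.~378--394, 1990.

\bibitem{Thomson} W.~Thomson, ``Axiomatic and game-theoretic analysis of bankruptcy and taxation problems: A survey,'' \emph{Math. Social Sci.}, vol.~45, no.~3, pp.~249--297, 2003.

\bibitem{Aziz} H.~Aziz, ``Computation of the random arrival rule for bankruptcy problems,'' \emph{Oper. Res. Lett.}, vol.~41, no.~5, pp.~499--502, 2013.

\end{thebibliography}

\appendix

We prove Proposition~\ref{prop:equal} by induction on $|\J|$. Fix $\mu$ and omit it from the notation. Recall that $y_e$ is the inverse of $s_e$ on $[0,\Gamma_e]$. For every proper subset $\K$ of $\J$, the induction hypothesis gives
\begin{equation}
\label{eq:IH}
0\le\partial_eP(\K)\le s_e(0)\quad\forall e,\qquad\sum_{e\in\K}y_e\big(\partial_eP(\K)\big)=\min\{\mu,\Gamma(\K)\}.
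\end{equation}

Suppose that $\mu\ge\Gamma(\J)$. Then $P(\J-e)=0$ for all $e\in\J$, and every split has a coordinate $x_e\ge\Gamma_e$. So $P(\J)=0$, and both sides of \eqref{eq:equal} vanish.

Suppose now that $\mu<\Gamma(\J)$. Choose $i,j\in\J$ with
\[
p_-:=P(\J-i)=\max_{e\in\J}P(\J-e),\qquad p_+:=s_j(0)+P(\J-j)=\min_{e\in\J}\big(s_e(0)+P(\J-e)\big).
\]
By \eqref{eq:IH}, $p_-\le s_j(0)+P(\J-i-j)\le p_+$. The function
\[
F(p):=\sum_{e\in\J}y_e\big(p-P(\J-e)\big)
\]
is well defined and continuous on $[p_-,p_+]$.

For $e\ne i$ we have $P(\J-e)\ge P(\J-e-i)$, and so $p_--P(\J-e)\le\partial_eP(\J-i)$. Hence
\[
F(p_-)\ge\Gamma_i+\min\{\mu,\Gamma(\J-i)\}>\mu .
\]
For $e\ne j$ we have $P(\J-e)\le s_j(0)+P(\J-e-j)$, and so $p_+-P(\J-e)\ge\partial_eP(\J-j)$. Hence
\[
F(p_+)\le0+\min\{\mu,\Gamma(\J-j)\}\le\mu .
\]
Thus $F(p)=\mu$ for some $p\in(p_-,p_+]$. The numbers $x_e^*:=y_e(p-P(\J-e))$ form a split, satisfy $x_e^*<\Gamma_e$, and make every term in \eqref{eq:P} equal to $p$. Any other split has a coordinate $x_e>x_e^*$, and then $s_e(x_e)<s_e(x_e^*)$. So $P(\J)=p$, the maximizer is unique, and \eqref{eq:equal} holds.

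In both cases, every split has a coordinate $x_e\le x_e^*$. The corresponding term is at least $P(\J)$, and at $x^*$ all terms equal $P(\J)$. This proves \eqref{eq:minmax}. The value of $P(\J,0)$ follows from \eqref{eq:equal} with $x^*=\mathbf 0$.

It remains to show that $P(\J,\cdot)$ is a profile. Its graph is the projection onto $(\mu,p)$ of the set
\[
\big\{(\mu,p,x):\ x\in\Sigma(\J,\mu),\ s_e(x_e)+P(\J-e,\mu)=p\ \ \forall e\in\J\big\}.
\]
By induction, this set is a finite union of closed polyhedra, and hence so is the graph. Therefore $P(\J,\cdot)$ is continuous, with finitely many affine pieces. We have seen that it vanishes on $[\Gamma(\J),\infty)$. Finally, let $\mu<\nu$ with $\mu<\Gamma(\J)$. Some $e$ has $x_e^*(\J,\nu)>x_e^*(\J,\mu)$, and $x_e^*(\J,\mu)<\Gamma_e$. Since $P(\J-e,\cdot)$ is nonincreasing, \eqref{eq:equal} gives $P(\J,\nu)<P(\J,\mu)$. \hfill$\square$

\end{document}
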